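# On mixing ω-subdivision with other subdivisions in the conical algorithm for concave minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conical algorithm with a positive tolerance is finite under pure ω-subdivision. We ask whether it stays finite when other radial subdivisions are inserted. We assume a continuous quasiconcave objective with bounded level sets, and a polytope in $\mathbb R^n$ with a nondegenerate starting vertex. Give a step the score $+1$ if it is an ω-subdivision, $0$ if it is a generalized ω-subdivision, and $-1$ if its subdivision point is unrestricted. We prove that a schedule guarantees termination on all instances if and only if arbitrarily late intervals of steps have total score at least $n-1$. Thus a strict majority of ω-subdivisions on each branch suffices, while for $n\ge3$ alternation with unrestricted steps can miss the optimum forever. If each step is unrestricted independently with probability $\alpha$, the worst-case threshold for almost sure termination is $\alpha=(1+o(1))/n^2$.

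**Keywords:** Global optimization, concave minimization, conical algorithm, ω-subdivision, hybrid strategy, branching process.

## 1 Introduction

For $n\ge2$, a quasiconcave function $f:\mathbb R^n\to\mathbb R$, a matrix $\mathbf A$ and a vector $\mathbf b$, we study the problem

$$\text{minimize } f(\mathbf x)\quad\text{subject to } \mathbf{Ax}\le\mathbf b,\ \mathbf x\ge\mathbf 0. \tag{1}$$

The conical algorithm, which goes back to Tuy [11], solves a linear program on each cone of a partition. Its ω-subdivision rule splits the cone through the solution of that program. Tuy [12, 13] obtained convergence for hybrids of this rule with longest-edge bisection, in which the bisections supply the guarantee. Jaumard and Meyer [5, 6] and Locatelli [9] later proved that ω-subdivision converges without them. Ishihama and Kuno [4] gave a proof based on bounded dual vectors, and introduced *generalized ω-subdivision*, which may use any point of the smallest face containing the solution. They noted that this class is not always convergent. Particular convergent members were developed in [7] and, for simplices, in [8].

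Since ω-subdivision converges by itself, one may hope to use it as the safeguard for some other rule, such as a heuristic about which nothing is known. How often must it then be applied? To our knowledge this has not been asked. The closest work is that of Dickinson [1], who refuted plausible claims about partitioning schemes that leave freedom in the choice of subdivision. His criterion is exhaustivity, which ω-subdivision does not guarantee even when used alone.

In this paper we answer the question for a positive tolerance, under assumptions (a)–(c) below. The dual vectors of [4] remain bounded under every strategy. What other subdivisions can destroy is the second ingredient of that proof [4, Lemma 7]: an edge created by ω-subdivision later supports an optimal solution. By counting these edges, we characterize the schedules that guarantee termination (Theorem 4). Infinitely many blocks of $n-1$ consecutive ω-subdivisions are enough, however sparse. Placing the ω-subdivisions at random is much less effective: a rate of about $1/n^2$ of unrestricted steps can already prevent termination (Theorem 8). If the nonzero barycentric coordinates of the unrestricted points are bounded away from zero, one ω-subdivision in every fixed number of steps suffices, and the critical rate rises to about $1/n$ (Theorems 6 and 9).

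## 2 Conical Algorithm

Put $D=\{\mathbf x\mid \mathbf{Ax}\le\mathbf b\}$, $\Lambda_1=\{\mathbf x\mid\mathbf x\ge\mathbf 0\}$ and $C_\gamma=\{\mathbf x\mid f(\mathbf x)\ge\gamma\}$. We fix a tolerance $\varepsilon>0$ and call (1) an *instance* if

(a) $D\cap\Lambda_1$ is bounded,

(b) $\mathbf b>\mathbf 0$, and

(c) $f$ is continuous and quasiconcave, and every $C_\gamma$ is bounded.

### Evaluation of a cone

The algorithm keeps an incumbent $\mathbf x^*$ and the level $\gamma=f(\mathbf x^*)-\varepsilon$. A cone $\Lambda$ has $n$ linearly independent edges, numbered $1,\dots,n$. Its *generator* $\mathbf q_j$ is the γ-extension along edge $j$, that is, the farthest point of that edge in $C_\gamma$ for the current $\gamma$. With $\mathbf Q=[\mathbf q_1,\dots,\mathbf q_n]$ and the all-ones row vector $\mathbf e$, we solve

$$\text{maximize } \mathbf e\boldsymbol\lambda\quad\text{subject to } \mathbf{AQ}\boldsymbol\lambda\le\mathbf b,\ \boldsymbol\lambda\ge\mathbf 0. \tag{2}$$

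Let $\zeta$ be the optimal value and $\boldsymbol\lambda$ any optimal solution, and put $\boldsymbol\omega=\mathbf Q\boldsymbol\lambda$ and $J=\{j\mid\lambda_j>0\}$. The cone is added to a list $\mathscr K$ if $\zeta>1$. Then $\mathbf x^*$ and $\gamma$ are updated if $f(\boldsymbol\omega)<f(\mathbf x^*)$.

### Three kinds of steps

Let $\mathbf p$ be a positive multiple of $\mathbf Q\boldsymbol\nu$, where $\boldsymbol\nu\ge\mathbf 0$ and $\mathbf e\boldsymbol\nu=1$. Subdivision via $\mathbf p$ creates one child for each $i$ with $\nu_i>0$. In *child $i$*, the ray through $\mathbf p$ replaces edge $i$. Each subdivision is declared to be of one of three kinds:

- an *ω-step*, with score $+1$, must use $\mathbf p=\boldsymbol\omega$;
- a *face step*, with score $0$, must have $\nu_i=0$ for $i\notin J$;
- a *free step*, with score $-1$, may use any $\mathbf p$.

Face steps are the generalized ω-subdivisions of [4]. The choice $\mathbf p=\boldsymbol\omega$ is allowed in all three kinds. A free step is *$\kappa$-balanced*, for $0<\kappa\le1$, if every nonzero $\nu_i$ is at least $\kappa$.

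### Algorithm description

**Step 1.** Set $\mathbf x^*\leftarrow\mathbf 0$ and $\mathscr K\leftarrow\emptyset$, and evaluate $\Lambda_1$.

**Step 2.** If $\mathscr K$ is empty, stop. Otherwise select a cone and remove it from $\mathscr K$.

**Step 3.** Subdivide this cone, evaluate its children, and return to Step 2. □

On termination $\mathbf x^*$ is ε-optimal, because $D\cap\Lambda\subset C_\gamma$ whenever $\zeta\le1$. Our termination results hold for every selection rule. The rule used in [4] is *best-first* selection, which takes a cone with the largest $\zeta$.

## 3 Recalled Subdivisions

A *branch* is a sequence $\Lambda_1,\Lambda_2,\dots$ of cones that have entered $\mathscr K$, each a child of the preceding one. By König's lemma, the algorithm terminates if and only if there is no infinite branch.

Throughout this section we fix an infinite branch. *Step $k$* is the subdivision of $\Lambda_k$, and $\Lambda_{k+1}$ is child $i_k$. We write $\gamma_k,\mathbf Q_k,\mathbf q^k_j,\boldsymbol\omega^k,\zeta^k,J_k$ for the data used and found in evaluating $\Lambda_k$. Then $\zeta^k>1$ and

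$$\min_{D\cap\Lambda_1}f-\varepsilon\ \le\ \gamma_{k+1}\ \le\ \min\{\gamma_k,\ f(\boldsymbol\omega^k)-\varepsilon\}. \tag{3}$$

Let $\boldsymbol\mu^k$ be an optimal dual solution of (2), and put $\mathbf c^k=\boldsymbol\mu^k\mathbf A$. Duality gives

$$\mathbf c^k\mathbf q^k_j\ge1\ \text{ for all } j,\qquad \mathbf c^k\mathbf q^k_j=1\ \text{ for } j\in J_k,\qquad \mathbf c^k\mathbf x\le\zeta^k\ \text{ for }\mathbf x\in D. \tag{4}$$

The first two parts of the next lemma are essentially those of [4]. We include the proof because the steps are now arbitrary.

**Lemma 1.** *There are constants $M,\delta>0$ such that the following hold.*

(i) *If $m\ge k$, then $\boldsymbol\nu=\mathbf Q_k^{-1}\mathbf q^m_j$ satisfies $\boldsymbol\nu\ge\mathbf 0$ and $\mathbf e\boldsymbol\nu\ge1$. Moreover, $\mathbf c^k\mathbf q^m_j\ge1$ and $\mathbf c^k\boldsymbol\omega^m\ge\zeta^m>1$.*

(ii) *$\|\mathbf c^k\|\le M$ for all $k$.*

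(iii) *If step $k$ is an ω-step, then $\mathbf q^{k+1}_{i_k}=\theta\boldsymbol\omega^k$ for some $\theta\ge1+\delta$.*

(iv) *$|J_k|\ge2$ for all large $k$.*

*Proof.* (i) Since $\Lambda_m\subset\Lambda_k$, we have $\boldsymbol\nu\ge\mathbf 0$. The point $\mathbf q^m_j/(\mathbf e\boldsymbol\nu)$ is a convex combination of the generators of $\Lambda_k$, so it lies in $C_{\gamma_k}\subset C_{\gamma_m}$. As $\mathbf q^m_j$ is the farthest point of its ray in $C_{\gamma_m}$, we get $\mathbf e\boldsymbol\nu\ge1$. The remaining inequalities follow from (4).

(ii) By (i) and (4), $\zeta^k\le\mathbf c^1\boldsymbol\omega^k\le\zeta^1$. By (b), $D$ contains a ball of some radius $\rho>0$ about $\mathbf 0$. Hence (4) gives $\|\mathbf c^k\|\le\zeta^1/\rho$.

(iii) By uniform continuity, there is $\delta>0$ with $f((1+\delta)\mathbf x)\ge f(\mathbf x)-\varepsilon$ on $D\cap\Lambda_1$. Then $(1+\delta)\boldsymbol\omega^k\in C_{\gamma_{k+1}}$ by (3).

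(iv) If $J_k=\{j\}$, then $\boldsymbol\omega^k=\zeta^k\mathbf q^k_j\notin C_{\gamma_k}$, so $\gamma_{k+1}<\gamma_k-\varepsilon$. By (3), this happens only finitely often. □

**Definition 1.** Let $0<\kappa\le1$ and $k<l$. The cone $\Lambda_l$ *$\kappa$-recalls* step $k$ if step $k$ is an ω-step and, for some $j\in J_l$, the $i_k$-th coordinate of $\mathbf Q_{k+1}^{-1}\mathbf q^l_j$ is at least $\kappa$. □

**Lemma 2.** *For each $\kappa\in(0,1]$, only finitely many steps are $\kappa$-recalled.*

*Proof.* Put $X_k=(\boldsymbol\omega^k,\mathbf q^{k+1}_1,\dots,\mathbf q^{k+1}_n)$ and $\beta=1/(1+\delta\kappa)<1$. Suppose that $\Lambda_l$ $\kappa$-recalls step $k$, and let $\boldsymbol\nu=\mathbf Q_{k+1}^{-1}\mathbf q^l_j$ be as in the definition. If every entry $\mathbf x$ of $X_k$ had $\mathbf c^l\mathbf x>\beta$, then (4) and Lemma 1(i), (iii) would give

$$1=\mathbf c^l\mathbf q^l_j=\sum_i\nu_i\,\mathbf c^l\mathbf q^{k+1}_i>\beta(\mathbf e\boldsymbol\nu+\delta\nu_{i_k})\ge1.$$

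So some entry of $X_k$ has $\mathbf c^l\mathbf x\le\beta$. For $m\ge l$, every entry of $X_m$ has $\mathbf c^l\mathbf x\ge1$ by Lemma 1(i). Therefore $X_k$ differs from each $X_m$ with $m\ge l$ by at least $(1-\beta)/M$ in some entry.

If infinitely many steps were recalled, we could select infinitely many tuples that are pairwise separated in this way. This is impossible, since the tuples are bounded by (a), (c) and (3). □

Starting from an index $k_0$, define sets of *marked* edges by $S_{k_0}=\emptyset$ and

$$S_{k+1}=\begin{cases}S_k\cup\{i_k\}&\text{if step }k\text{ is an ω-step},\\ S_k\setminus\{i_k\}&\text{otherwise.}\end{cases} \tag{5}$$

**Lemma 3.** *If $k_0$ is large enough, then $S_l\cap J_l=\emptyset$ and $|S_l|\le n-2$ for all $l\ge k_0$.*

*Proof.* Take $k_0$ so large that no step $k\ge k_0$ is $1$-recalled and $|J_k|\ge2$ for all $k\ge k_0$. If $j\in S_l$, edge $j$ of $\Lambda_l$ was created by an ω-step $k\ge k_0$ with $i_k=j$. Since $\gamma_l\le\gamma_{k+1}$, we have $\mathbf q^l_j=t\,\mathbf q^{k+1}_j$ with $t\ge1$. Thus $j\in J_l$ would make $\Lambda_l$ $1$-recall step $k$. This proves the first assertion, and the second follows from $|J_l|\ge2$. □

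## 4 Convergence under a Schedule

A *schedule* is a sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ in $\{1,0,-1\}$. A branch *follows* $\sigma$ if its step $k$ has score $\sigma_k$ for every $k$. Consider the condition

$$\text{for every }K\text{ there are }K<i\le j\text{ with }\sigma_i+\dots+\sigma_j\ge n-1. \tag{6}$$

**Theorem 4.** (i) *If $\sigma$ satisfies (6), then on no instance does an infinite branch follow $\sigma$.*

(ii) *If $\sigma$ violates (6), then for every $\varepsilon>0$ there are an instance with concave $f$ and a choice of subdivision points such that all branches follow $\sigma$, the best-first algorithm never terminates, and the incumbent is never ε-optimal. This holds whichever optimal solutions of (2) are used.*

*Proof.* (i) Suppose that an infinite branch follows $\sigma$, and take $k_0$ from Lemma 3. In an ω-step or a face step $k\ge k_0$ we have $i_k\in J_k$, so $i_k$ is unmarked. A free step removes at most one mark. Hence $|S_{k+1}|\ge|S_k|+\sigma_k$ in all cases. For $k_0\le i\le j$ this gives $\sigma_i+\dots+\sigma_j\le|S_{j+1}|\le n-2$, contrary to (6).

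(ii) Take $K\ge0$ such that $\sigma_i+\dots+\sigma_j\le n-2$ whenever $K<i\le j$.

*The instance.* Put $\mathbf z(t)=(\cos t,\sin t)$, $\tau=\pi/2^{K+2}$ and $T=\{\tau/2,\tau,2\tau,\dots,2^{K+1}\tau\}$. Choose $R>1$ with $R^2\cos(\tau/4)<1$. Let $\Pi$ be the convex hull of

$$\mathbf 0,\quad \mathbf z(0),\quad R^2\mathbf z(\tau/4),\quad \mathbf z(t)\ \ (t\in T).$$

Let $\mathbf P$ be the $2\times n$ matrix with columns $\mathbf z(0)$, $\mathbf z(\pi/2)$ and $n-2$ copies of $\mathbf z(2\tau)$. Define $D$ by imposing on $\mathbf{Px}$ the inequalities of the sides of $\Pi$ that do not contain $\mathbf 0$. Then $\mathbf b>\mathbf 0$ and $D\cap\Lambda_1=\{\mathbf x\ge\mathbf 0\mid\mathbf{Px}\in\Pi\}$. Put

$$g(\mathbf x)=\max\{\|\mathbf{Px}\|,\ \|\mathbf x\|_1/2\},\qquad f(\mathbf x)=\varepsilon\min\Big\{0,\ \frac{1-g(\mathbf x)}{R-1}\Big\}.$$

On $\Lambda_1$ we have $\|\mathbf{Px}\|\ge\mathbf z(\pi/4)\cdot\mathbf{Px}\ge\|\mathbf x\|_1/\sqrt2$, so $g(\mathbf x)=\|\mathbf{Px}\|$ there. Assumptions (a)–(c) hold, and $C_{-\varepsilon}=\{g\le R\}$. A feasible preimage of $R^2\mathbf z(\tau/4)$ has value $-\varepsilon(R+1)$, so $\mathbf 0$ is not ε-optimal.

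*The linear programs.* The *angle* of a nonzero $\mathbf x\in\Lambda_1$ is the polar angle of $\mathbf{Px}$. For $\tau/2\le\varphi\le\pi/2$ we have

$$R^2\cos(\varphi-\tau/4)\le R^2\cos(\tau/4)\cos(\varphi-\tau/2)<\cos(\varphi-\tau/2).$$

Hence the maximizers of $\mathbf z(\varphi)\cdot\mathbf y$ over $\Pi$ form the convex hull of those $\mathbf z(t)$, $t\in T$, with $t$ nearest to $\varphi$. The maximum is at most $1$. In particular, $f=0$ at every feasible point of angle at least $\tau/2$.

Call a cone *anchored* if edge $1$ is the first coordinate axis and all other edges have angle at least $\tau$. Let $\psi$ be its largest edge angle, and suppose that $\gamma=-\varepsilon$. Each $\mathbf{Pq}_j$ has norm $R$, so

$$\mathbf z(\psi/2)\cdot\mathbf{Pq}_j\ge R\cos(\psi/2),$$

with equality exactly for the angles $0$ and $\psi$. An element $t\in T$ nearest to $\psi/2$ lies in $(0,\psi)$, so $\mathbf z(t)$ is a positive combination of $\mathbf z(0)$ and $\mathbf z(\psi)$. It follows that

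$$\zeta=\frac{Z(\psi)}R,\qquad Z(\psi)=\max_{t\in T}\frac{\cos(t-\psi/2)}{\cos(\psi/2)}=\max_{t\in T}\{\cos t+\sin t\tan(\psi/2)\}.$$

It also follows that, for every optimal solution, $\mathbf P\boldsymbol\omega$ maximizes $\mathbf z(\psi/2)\cdot\mathbf y$ over $\Pi$, and $J$ contains $1$ and an edge of angle $\psi$. The function $Z$ is strictly increasing, and $Z(\tau)=1/\cos(\tau/2)>R$, so anchored cones enter $\mathscr K$. The angle of $\boldsymbol\omega$ is always at least $\tau/2$. It is at least $\tau$ if $\psi>3\tau/2$, and equals $\tau$ if $3\tau/2<\psi\le2\tau$.

*A special branch.* We define anchored cones $\Lambda_1,\Lambda_2,\dots$, all with $\psi>3\tau/2$. For $k\le K$, subdivide $\Lambda_k$ via $\boldsymbol\omega$ and take child $2$. This halves the angle of edge $2$, so edges $2,\dots,n$ of $\Lambda_{K+1}$ all have angle $2\tau$.

Put $d_{K+1}=0$ and $d_{k+1}=\max\{0,d_k+\sigma_k\}$. By the choice of $K$, we always have $d_k\le n-2$. For $k>K$ we arrange that $\Lambda_k$ has $d_k$ edges of angle $\tau$ and $n-1-d_k\ge1$ edges with angles in $(3\tau/2,2\tau]$. Let $j\in J_k$ be an edge of angle $\psi$.

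- If $\sigma_k=1$, subdivide via $\boldsymbol\omega$, which has angle $\tau$, and take child $j$.
- If $\sigma_k=0$, or if $\sigma_k=-1$ and $d_k=0$, subdivide via $\mathbf q_j+t\mathbf q_1$ and take child $j$. This point is allowed in a face step, since $1,j\in J_k$.
- If $\sigma_k=-1$ and $d_k>0$, choose an edge $i$ of angle $\tau$, subdivide via $\mathbf q_j+t\mathbf q_i$, and take child $i$.

In the last two cases, $t>0$ is so small that the subdivision point has angle greater than $3\tau/2$. In each case the child has the required form. Every cone outside this branch is subdivided via $\boldsymbol\omega$, whatever the declared kind of step.

*The run.* We claim that at every selection $\gamma=-\varepsilon$, the list contains a cone of the special branch, and every listed cone is anchored or has all angles at least $\tau$. This holds at the first selection.

Suppose it holds at some selection. Because a special cone is listed and $Z$ is strictly increasing, best-first selection cannot take an anchored cone with $\psi\le3\tau/2$. So the subdivision point has angle at least $\tau$, and the children are again of the two stated forms. Their points $\boldsymbol\omega$ have angle at least $\tau/2$ and do not improve the incumbent. If the special cone was selected, its special child enters the list. This proves the claim. Thus the list never empties and $\mathbf x^*=\mathbf 0$ forever. □

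Part (i) concerns a single branch, so different branches may use different schedules.

**Corollary 5.** *An infinite branch can have none of the following properties:*

(i) *it contains infinitely many blocks of $n-1$ consecutive ω-steps;*

(ii) *its ω-steps have upper density greater than $1/2$;*

(iii) *it has infinitely many ω-steps and only finitely many free steps.*

*For $n\ge3$, the failure in Theorem 4(ii) occurs when ω-steps and free steps alternate, and also when blocks of $n-2$ steps of these two kinds alternate.*

*Proof.* Each of (i)–(iii) implies (6). In the two alternating schedules, every interval has score at most $n-2$. □

By (iii), any generalized ω-subdivision rule becomes finite once a true ω-subdivision is inserted infinitely often on each branch. No strict concavity is needed.

The free steps in Theorem 4(ii) use points very close to an edge. Forbidding this changes the answer.

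**Theorem 6.** *Let $\kappa\in(0,1]$ and $L\ge0$. There is no infinite branch on which all free steps are $\kappa$-balanced and arbitrarily late intervals contain $n-1$ ω-steps and at most $L$ free steps.*

*Proof.* Suppose there is one. By Lemmas 1(iv) and 2, we may take such an interval of steps $a,\dots,m-1$ for which no step $k\ge a$ is $\kappa^L$-recalled and $|J_m|\ge2$. Fix an ω-step $k$ in the interval. For $k<l\le m$, let $v_l$ be the $i_k$-th coordinate of $\mathbf Q_{k+1}^{-1}\mathbf q^l_{i_k}$, and let $F_l$ count the free steps among $k+1,\dots,l-1$. We show by induction that

$$v_l\ge\kappa^{F_l}\quad\text{and}\quad i_k\notin J_l.$$

The first statement implies the second, since step $k$ is not $\kappa^L$-recalled. We have $v_{k+1}=1$. If $i_l\ne i_k$, edge $i_k$ is unchanged in step $l$, and $v_{l+1}\ge v_l$. If $i_l=i_k$, step $l$ must be free, because $i_k\notin J_l$. Then $\mathbf q^{l+1}_{i_k}=\mathbf Q_l\boldsymbol\nu$ with $\nu_{i_k}\ge\kappa$, by balance and Lemma 1(i). The matrix $\mathbf Q_{k+1}^{-1}\mathbf Q_l$ is nonnegative, so $v_{l+1}\ge\kappa v_l$. This completes the induction.

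Every ω-step $l$ has $i_l\in J_l$. Hence the $n-1$ ω-steps of the interval have distinct indices, none of which lies in $J_m$. This contradicts $|J_m|\ge2$. □

## 5 Convergence under Random Mixing

Now let a coin be tossed, independently of the past, whenever a cone is selected. The step is free with probability $\alpha\in(0,1)$ and is an ω-step otherwise. The free points, the selection and the choice of optimal solutions may depend on the past and on private random bits.

**Definition 2.** A rate $\alpha$ is *safe* in dimension $n$ if the algorithm terminates almost surely for every instance, every $\varepsilon>0$ and all such choices. The supremum of the safe rates is denoted by $\alpha_n$. □

A free step can imitate an ω-step with any desired probability, so every rate below a safe rate is safe.

Along any branch fixed in advance, blocks of $n-1$ ω-steps occur infinitely often with probability one. Failure can therefore come only from exceptional branches. To produce these at the lowest rate, we need cones in which about half of the edges belong to $J$ and can be replaced again and again.

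Fix integers $h\ge1$ and $r\ge2$ with $N=r+2h+1\le n-1$, and put $s=n-N$. For $j=1,\dots,N$, let

$$\mathbf u_j=(u^0_j,\mathbf u'_j)=(-1)^j(1,j,\dots,j^{r-1})\in\mathbb R\times\mathbb R^{r-1}.$$

This is the moment-curve form of a configuration of Gale [2]; see [10, Section 3.5]. It has two properties.

(G1) Any $r$ of the $\mathbf u_j$ are linearly independent, and so are any $r-1$ of the $\mathbf u'_j$.

(G2) Any $N-h$ of the $\mathbf u_j$ positively span $\mathbb R^r$.

The first follows from Vandermonde's determinant. For the second, the sequence $1,\dots,N$ has $r+2h$ changes of parity, and deleting a term destroys at most two. So $r+1$ indices of alternating parity remain. The linear dependence among $r+1$ points of the moment curve has nonzero coefficients of alternating sign. The corresponding $\mathbf u_j$ therefore span $\mathbb R^r$ and have a dependence with positive coefficients.

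Consider each $r$-element set $I'$ for which $(-1,\mathbf 0)=\sum_{j\in I'}a_j\mathbf u_j$ with all $a_j>0$. By (G1), the set

$$\{\mathbf y\in\mathbb R^r\mid -1/a_j\le\mathbf y\cdot\mathbf u_j\le0\ \text{ for } j\in I'\} \tag{7}$$

is bounded. Choose $\Gamma>0$ larger than $\|\mathbf y\|_1$ for every $\mathbf y$ in any of these finitely many sets.

Let $\mathbf{Px}=(y_1,y_2,\mathbf w)\in\mathbb R\times\mathbb R\times\mathbb R^{r-1}$ be the linear map whose columns are $(1,0,\mathbf 0)$, the $N$ vectors $(u^0_j/2,\,1,\,\mathbf u'_j/2)$, and $s-1$ copies of $(1,1,\mathbf 0)$. Define

$$D=\{\mathbf x\mid\max\{y_1,y_2\}+\Gamma\|\mathbf w\|_\infty\le1\},$$

$$g(\mathbf x)=\max\{y_1,\ y_2,\ \|\mathbf x\|_1/4\},\qquad f=2\varepsilon\min\{0,1-g\}. \tag{8}$$

On $\Lambda_1$ we have $y_1+y_2\ge\|\mathbf x\|_1/2$, so $g=\max\{y_1,y_2\}$ there. Thus (a)–(c) hold and $f$ vanishes on the feasible set. Throughout the run, $\gamma=-\varepsilon$ and $C_\gamma=\{g\le3/2\}$.

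A ray is an *anchor* if its image under $\mathbf P$ has direction $(1,0,\mathbf 0)$, and is *central* if the direction is $(1,1,\mathbf 0)$. It has *type $j$* if the direction is $(tu^0_j,1,t\mathbf u'_j)$ for some $0<t\le1/2$. In each case, the image of the generator is $3/2$ times the displayed vector.

For $0\le m\le h$, a cone is *regular of defect $m$* if its edges are one anchor, one edge of type $j$ for each $j$ in a set $I$ of size $N-m$, and $s-1+m$ central edges. The cone $\Lambda_1$ is regular of defect $0$.

**Lemma 7.** *A regular cone of defect $m$ has $\zeta>1$. Moreover:*

(i) *if $m<h$, every ω-step creates at least $r$ regular children of defect $m+1$;*

(ii) *if $m>0$, some free step creates at least $s$ regular children of defect $m-1$.*

*Proof.* Let $t_j$ be the parameter of the edge of type $j$, and let $V=\operatorname{conv}\{t_j\mathbf u_j\mid j\in I\}$. By (G2), $\mathbf 0$ is interior to $V$. Let $\chi>0$ be the largest number with $(-\chi,\mathbf 0)\in V$. A supporting inequality at this point can be written as

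$$v^0+\boldsymbol\phi\cdot\mathbf v'\ge-\chi\qquad\text{for all }(v^0,\mathbf v')\in V.$$

By Carathéodory's theorem in the supporting hyperplane,

$$(-\chi,\mathbf 0)=\sum_{j\in I'}\theta_jt_j\mathbf u_j,\qquad\theta_j>0,\qquad\sum_{j\in I'}\theta_j=1,$$

where $|I'|\le r$ and the points $t_j\mathbf u_j$, $j\in I'$, lie on that hyperplane. The last $r-1$ coordinates and (G1) force $|I'|=r$. With $a_j=\theta_jt_j/\chi$, we obtain

$$(1,\boldsymbol\phi)\cdot\mathbf u_j=-\chi/t_j=-\theta_j/a_j\qquad(j\in I').$$

So $(1,\boldsymbol\phi)$ lies in the set (7), and $\|\boldsymbol\phi\|_1<\Gamma$ however different the $t_j$ may be.

Put $\ell(\mathbf x)=y_1+(1+\chi)y_2+\boldsymbol\phi\cdot\mathbf w$. Every generator has $\ell\ge3/2$, and central generators have $\ell>3/2$. On $D$,

$$\ell(\mathbf x)\le(2+\chi)(1-\Gamma\|\mathbf w\|_\infty)+\|\boldsymbol\phi\|_1\|\mathbf w\|_\infty\le2+\chi,$$

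and $\ell(\mathbf x)=2+\chi$ only if $\mathbf{Px}=(1,1,\mathbf 0)$. Hence $\zeta\le\frac23(2+\chi)$. This value is attained by the weight $\frac23(1+\chi)$ on the anchor and the weights $\frac23\theta_j$ on the edges of types $j\in I'$. Thus $\zeta>4/3$, and every optimal solution has $\mathbf P\boldsymbol\omega=(1,1,\mathbf 0)$ and gives no weight to central edges.

Since $y_2=1$ at $\boldsymbol\omega$, some edge with a type in $I$ has positive weight. Since $\mathbf w=\mathbf 0$, at least $r$ such edges do, by (G1). Replacing any one of them by the central ray through $\boldsymbol\omega$ proves (i).

For (ii), choose a type $j\notin I$. As $\mathbf 0$ is interior to $V$, the point $(0,1,\mathbf 0)$ is interior to $\mathbf P\Lambda$. So is $(tu^0_j,1,t\mathbf u'_j)$ for small $t>0$. A linear map carries the relative interior of a convex set onto that of its image, so this point has a preimage $\mathbf p$ interior to $\Lambda$. Subdivision via $\mathbf p$ creates all $n$ children. The $s-1+m\ge s$ children that lose a central edge are regular of defect $m-1$. □

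**Theorem 8.** *For every $n\ge2$,*

$$\frac1{n^2+n}\ \le\ \alpha_n\ \le\ \frac{1+O(n^{-2/3})}{n^2},$$

*where the implied constant is absolute.*

*Proof.* *Lower bound.* Let $\alpha<1/(n^2+n)$. Give each cone the address $i_1i_2\cdots i_k$ formed by the child indices leading to it. We may attach independent coins to all words over $\{1,\dots,n\}$ in advance, and reveal a coin when its cone is selected.

Fix a word $u$. Along any continuation of $u$, define marks by (5), starting from the empty set. Call the continuation *admissible* if each of its ω-steps uses an unmarked index. This property depends only on the coins. By Lemma 3, an infinite branch yields an infinite admissible continuation of some word.

Put $x=1/(n+1)$, and give an admissible continuation with $d$ marks the weight $x^d$. The expected total weight of its admissible extensions by one letter is

$$x^d\big[(n-d)\big(\alpha+(1-\alpha)x\big)+d\,\alpha/x\big]\ \le\ \vartheta x^d,\qquad\vartheta=n\max\{\alpha+x,\ \alpha/x\}<1.$$

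So the expected total weight at length $m$ is at most $\vartheta^m$. Each weight is at least $x^n$, so an admissible continuation of length $m$ exists with probability at most $x^{-n}\vartheta^m$, which tends to $0$. There are only countably many words $u$. Hence almost surely there is no infinite branch.

*Upper bound.* Use the instance (8). On regular cones of positive defect, let free steps be as in Lemma 7(ii). Elsewhere let them use $\boldsymbol\omega$.

Starting from $\Lambda_1$, designate exactly $r$ regular children after an ω-step at a designated cone of defect $m<h$. Designate exactly $s$ after a free step at a designated cone of defect $m>0$, and none in the other cases. Each designated cone receives a fresh coin. These cones therefore form a multitype branching process, whose mean matrix $\mathbf B$, indexed by $0,\dots,h$, has the nonzero entries

$$B_{m,m+1}=(1-\alpha)r,\qquad B_{m,m-1}=\alpha s.$$

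Every designated cone enters $\mathscr K$, so the algorithm cannot terminate if this process survives.

A diagonal similarity turns $\mathbf B$ into $\sqrt{\alpha(1-\alpha)rs}$ times the adjacency matrix of a path with $h+1$ vertices. Its largest eigenvalue is

$$\varrho=2\sqrt{\alpha(1-\alpha)rs}\,\cos\frac\pi{h+2},$$

and the eigenvector is positive. By the spectral theorem, $(\mathbf B^{2k})_{00}\ge c\varrho^{2k}$ for some $c>0$ and all $k$. If $\varrho>1$, fix $k$ with $(\mathbf B^{2k})_{00}>1$. The designated cones of defect $0$ in generations $0,2k,4k,\dots$ then form a Galton–Watson process with mean offspring greater than $1$. Such a process survives with positive probability [3].

For large $n$, take $h=\lceil n^{1/3}\rceil$ and $r=\lfloor(n-2h-1)/2\rfloor$. Then $2\sqrt{rs}\ge n-2h-2$, and

$$\varrho\ge n\sqrt{\alpha(1-\alpha)}\,\big(1-O(n^{-2/3})\big).$$

This exceeds $1$ at $\alpha=(1+Cn^{-2/3})/n^2$ for a suitable absolute constant $C$. The finitely many remaining $n$ are absorbed in the constant. □

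**Theorem 9.** (i) *If $\alpha<1/n$ and all free steps are $\kappa$-balanced for some fixed $\kappa>0$, the algorithm terminates almost surely on every instance.*

(ii) *If $n\ge3$ and $\alpha>1/(n-1)$, there are an instance and a rule with $1/(n-1)$-balanced free steps for which the algorithm runs forever with positive probability.*

*Proof.* (i) Consider an infinite branch. By Theorem 6, for every $L$, all sufficiently late intervals with $n-1$ ω-steps contain more than $L$ free steps. So the ω-steps have density zero.

Choose $t\in(0,1)$ with $n(\alpha+t)<1$, and then $a>0$ with $n(\alpha+t)t^{-a}<1$. Attach coins to words as before. If $W$ counts the ω-steps along a fixed word of length $m$, then the expectation of $t^W$ is at most $(\alpha+t)^m$. By Markov's inequality, some word of length $m$ has $W\le am$ with probability at most $\big(n(\alpha+t)t^{-a}\big)^m$. By the Borel–Cantelli lemma, almost surely no infinite word has ω-steps of density zero.

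(ii) Put $y_1=x_1$, $y_2=x_2+\dots+x_n$ and $D=\{\mathbf x\mid y_1\le1,\ y_2\le1\}$, and define $f$ as in (8). A cone whose first edge is the first axis and whose other edges lie in $\{x_1=0\}$ has $\zeta=4/3$. Let every free step use the average of $\mathbf q_2,\dots,\mathbf q_n$. On such a cone it creates $n-1$ children of the same form. The cones reached by free steps alone therefore form a Galton–Watson process with mean offspring $(n-1)\alpha>1$. □

## 6 Concluding remark

We have determined which schedules of ω-subdivisions, generalized ω-subdivisions and unrestricted subdivisions make the conical algorithm finite on all instances with a positive tolerance. We have also found the critical rate of random unrestricted steps up to a factor $1+o(1)$. By Lemma 1(ii), all our infinite branches are pseudo-nondegenerate in the sense of [4]. That property alone therefore does not give convergence, even when every second step is an ω-subdivision.

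The negative results are worst-case statements. Their objectives are concave but not strictly concave, and the examples in Section 5 show only failure to terminate, whereas that of Theorem 4 also misses the optimum. The exact value of $\alpha_n$ remains open, as does the analogue of condition (6) when all free steps are balanced.
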